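# ERROR BOUNDS FOR MONOTONE AFFINE CIRCULAR CONE COMPLEMENTARITY PROBLEMS WITH GENERIC APERTURES

Claude

*Autonomous unpublished manuscript*

*Abstract.* A solvable affine complementarity problem over a polyhedral cone has a Lipschitz error bound wherever its natural residual is small. Over circular cones this may fail. We fix the mapping and ask for which apertures it fails. For a monotone affine mapping and a product of $r$ circular cones with separately chosen apertures, we prove that the polyhedral error bound holds at almost every aperture vector for which the problem is solvable. No uniqueness, strict complementarity, constraint qualification or second-order condition is assumed. On any grid with $N$ values per aperture, the fraction of exceptions is at most $6r/N$, whatever the data and the dimensions. For one cone there are at most three exceptional angles, given by explicit formulas, and all three can occur. These results extend to composite mappings of Luo–Tseng type. Examples show that the bound can fail at every aperture if two cones share their aperture, if monotonicity is dropped, or if circular cones are replaced by their semidefinite analogues.

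*Keywords:* circular cone complementarity problem; error bound; aperture; genericity; linear convergence

*MSC 2020:* 90C33, 90C31, 65K05

## 1. Introduction

The *circular cone* in $\mathbb R^m$ with half-aperture angle $\alpha\in(0,\pi/2)$ is

$$\mathbb C^m_\alpha=\{x=(x_1,\bar x)\in\mathbb R\times\mathbb R^{m-1};\ \|\bar x\|\leqslant x_1\tan\alpha\}.$$

We call $\alpha$ the aperture for short. The dual cone is $(\mathbb C^m_\alpha)^*=\mathbb C^m_{\pi/2-\alpha}$ (see [22]). The choice $\alpha=\pi/4$ gives the second-order cone, and $m=1$ gives $\mathbb R_+$. For $\theta=(\theta_1,\dots,\theta_r)\in\Theta:=(0,\pi/2)^r$, put

$$K_\theta=\mathbb R^{n_0}\times\mathbb C^{n_1}_{\theta_1}\times\dots\times\mathbb C^{n_r}_{\theta_r}\subset\mathbb R^n,$$

where $n_0=0$ is allowed. Given $F\colon\mathbb R^n\to\mathbb R^n$, the circular cone complementarity problem is

$$\text{(CCCP)}\qquad x\in K_\theta,\quad y\in K_\theta^*,\quad\langle x,y\rangle=0,\quad y=F(x).\tag{1.1}$$

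Let $S_\theta$ be the set of its solutions $w=(x,y)$, and let $X_\theta$ be the set of their first components. With multipliers in the free block, the monotone affine case contains the Karush–Kuhn–Tucker (KKT) systems of linear and convex quadratic circular cone programs. It also arises in contact dynamics, where the $\tan\theta_i$ are friction coefficients [1].

The *natural residual* is $R_\theta(x):=x-\Pi_{K_\theta}(x-F(x))$, where $\Pi$ denotes the Euclidean projection. Suppose that $X_\theta\neq\emptyset$. We say that the *error bound holds at* $\theta$ if there are $\kappa,\varepsilon>0$ such that

$$\operatorname{dist}(x,X_\theta)\leqslant\kappa\|R_\theta(x)\|\quad\text{whenever }\|R_\theta(x)\|\leqslant\varepsilon.\tag{1.2}$$

This implies the *error bound on bounded sets*: for each bounded $D\subset\mathbb R^n$ there is $\kappa_D$ such that

$$\operatorname{dist}(x,X_\theta)\leqslant\kappa_D\|R_\theta(x)\|\quad\forall\,x\in D.\tag{1.3}$$

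Robinson [17] and Luo and Tseng [12] established (1.2) for affine mappings over polyhedral sets. Extensions to composite mappings are given in [13], [20]. For curved cones, the known Lipschitz bounds involve further hypotheses. Ye and Zhou [21] gave sufficient conditions for second-order cone complementarity systems in terms of directional normal cones. Ding, Sun and Zhang [5] characterized robust isolated calmness of KKT points. Hang et al. [8] combined second-order sufficiency with calmness of the multiplier mapping. More recently, Ding, Lu and Yang [6] and Jiang [9] derived local error bounds for conic programs from strict complementarity, and Li et al. [10] derived quadratic growth for conic quadratic programs from it. Without such hypotheses, the bounds of Sturm [18] and Lourenço [11] for conic linear systems are of Hölder type.

Tang and Chen [19] proposed a smoothing algorithm for the CCCP. Their local analysis assumes an error bound ([19], Assumption 7.1), and their experiments solve the problem for one mapping at several apertures. This suggests a question which, to our knowledge, has not been answered:

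*For a fixed mapping $F$, at how many apertures can the error bound fail?*

We answer it for monotone affine $F$, and more generally for the mappings of Assumption 2.1 below. Among the apertures for which (1.1) is solvable, those at which (1.2) fails form a null set. They make up a fraction at most $6r/N$ of any product grid with $N$ values per coordinate. For a single cone without free variables, (1.2) fails at no more than three angles and (1.3) at no more than two, and both numbers are attained.

Regularity is known to be generic in conic programming when the data are perturbed [15]. Here the data are fixed, and changing the apertures need not remove degeneracy. For example, if $F(x)=x$, then no aperture admits a strictly complementary solution. If $F=0$, then no aperture admits an isolated solution. Our main tool is a comparison inequality: along solutions, the ratio $\|x_i\|/\|y_i\|$ cannot decrease when $\theta_i$ increases. The way in which we count exceptional values follows the threshold argument in the isolating lemma of Mulmuley et al. [14]. A result in a similar spirit is due to Bolte et al. [4], who showed that semialgebraic constraints satisfy a qualification condition at all but finitely many relaxation levels.

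Section 2 contains auxiliary estimates. Section 3 compares solutions at different apertures, Section 4 proves the error bound, and Section 5 measures the exceptional set. Section 6 gives applications to algorithms, Section 7 gives examples, and Section 8 concludes.

We write $x=(x_0,x_1,\dots,x_r)$ for the blocks of $x$, and $C_i:=\mathbb C^{n_i}_{\theta_i}$. In Lemma 2.1 and Section 7, subscripts denote coordinates instead. The vectors $e_j$ are the coordinate vectors, and $\angle x\in[0,\pi]$ is the angle between $x\neq0$ and $e_1$. A pair $(a,b)\in K_\theta\times K_\theta^*$ with $\langle a,b\rangle=0$ is called *complementary*. The recession cone of a nonempty closed convex set $S$ is $S^\infty$.

## 2. Preliminaries

The following assumption is in force in Sections 2–6.

**Assumption 2.1.** We have $F(x)=Mx+q+B^\top G(Bx)$, where $M\in\mathbb R^{n\times n}$ satisfies $\langle Mx,x\rangle\geqslant0$ for all $x$, $B\in\mathbb R^{l\times n}$, and $G\colon\mathbb R^l\to\mathbb R^l$ is Lipschitz continuous and strongly monotone on every bounded set.

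The matrix $M$ need not be symmetric, and no rank condition is imposed on $M$ or $B$. Taking $B=0$ gives all monotone affine mappings.

**Lemma 2.1.** *Let $\alpha,\beta\in(0,\pi/2)$.*

(i) *If $x\in\mathbb C^m_\alpha$ and $y\in(\mathbb C^m_\beta)^*$, then $\langle x,y\rangle\geqslant\sin(\beta-\alpha)\|x\|\|y\|$.*

(ii) *Let $u\in\mathbb C^m_\alpha$ and $v\in(\mathbb C^m_\alpha)^*$ be orthogonal unit vectors. Then $u=(\cos\alpha,\omega\sin\alpha)$ and $v=(\sin\alpha,-\omega\cos\alpha)$ for a unit vector $\omega$. Moreover, there is $c>0$ such that for all $x\in\mathbb C^m_\alpha$ and $y\in(\mathbb C^m_\alpha)^*$,*

$$\operatorname{dist}(x,\mathbb R_+u)^2\leqslant c\|x\|\langle x,v\rangle,\qquad\operatorname{dist}(y,\mathbb R_+v)^2\leqslant c\|y\|\langle y,u\rangle.\tag{2.1}$$

*Proof.* (i) If $x,y\ne0$, the angle between them is at most $\alpha+\pi/2-\beta\in(0,\pi)$.

(ii) We have $0=\langle u,v\rangle\geqslant u_1v_1-\|\bar u\|\|\bar v\|\geqslant0$. Equality throughout gives the stated form of $u$ and $v$. With $t=\tan\alpha$,

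$$\Big\|x-\frac{x_1}{\cos\alpha}u\Big\|^2=\|\bar x-tx_1\omega\|^2\leqslant2tx_1(tx_1-\langle\bar x,\omega\rangle)=\frac{2tx_1}{\cos\alpha}\langle x,v\rangle.$$

This proves the first inequality. The second follows by replacing $\alpha$ with $\pi/2-\alpha$. $\square$

By Moreau's decomposition, $(a,b)$ is complementary if and only if $a=\Pi_{K_\theta}(a-b)$. Since projections are nonexpansive,

$$\|R_\theta(x)\|\leqslant2\|x-a\|+\|F(x)-b\|\quad\text{for every complementary }(a,b).\tag{2.2}$$

**Lemma 2.2.** *Let $w=(x,F(x))$, $g=R_\theta(x)$ and $(a,b)=w-(g,g)$. Then $(a,b)$ is complementary, and every $\hat w=(\hat x,\hat y)\in S_\theta$ satisfies*

$$\langle a,\hat y\rangle+\langle\hat x,b\rangle+\langle F(x)-F(\hat x),x-\hat x\rangle\leqslant\sqrt2\,\|g\|\,\|w-\hat w\|.\tag{2.3}$$

*The set $S_\theta$ is closed and convex, and any two solutions $(x,y)$, $(\hat x,\hat y)$ satisfy*

$$Bx=B\hat x,\qquad\langle x_i,\hat y_i\rangle=\langle\hat x_i,y_i\rangle=0\quad(i=0,\dots,r).\tag{2.4}$$

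*Proof.* Put $y=F(x)$. Then $a=\Pi_{K_\theta}(x-y)$ and $a-b=x-y$, so $(a,b)$ is complementary. Hence

$$-\langle a,\hat y\rangle-\langle\hat x,b\rangle=\langle a-\hat x,b-\hat y\rangle=\langle x-\hat x,y-\hat y\rangle-\langle g,x-\hat x+y-\hat y\rangle+\|g\|^2,$$

which gives (2.3). On the left of (2.3), the last term and all block contributions to the first two terms are nonnegative. If $g=0$, they all vanish, and (2.4) follows from the strict monotonicity of $G$. By (2.4), convex combinations of solutions are complementary and $F$ is affine on the convex hull of $X_\theta$. Thus $S_\theta$ is convex. It is closed because $F$ is continuous. $\square$

**Lemma 2.3.** *Fix $\xi^\circ\in\mathbb R^l$ and put $\Delta(\xi)=\langle G(\xi)-G(\xi^\circ),\xi-\xi^\circ\rangle$. There is $c>0$ such that*

$$\|\xi-\xi^\circ\|+\|G(\xi)-G(\xi^\circ)\|\leqslant c\big(\sqrt{\Delta(\xi)}+\Delta(\xi)\big)\quad\forall\,\xi\in\mathbb R^l.$$

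*Proof.* We may assume $\xi^\circ=0$ and $G(0)=0$. Let $\sigma$ and $L$ be the constants of strong monotonicity and Lipschitz continuity on the closed unit ball. If $\|\xi\|\leqslant1$, then $\sigma\|\xi\|^2\leqslant\Delta(\xi)$ and $\|G(\xi)\|\leqslant L\|\xi\|$.

Let $\|\xi\|>1$. Monotonicity at $\xi$ and $\xi/\|\xi\|$ gives $\Delta(\xi)\geqslant\sigma\|\xi\|$. For every unit vector $h$, the inequality $\langle G(\xi)-G(h),\xi-h\rangle\geqslant0$ gives $\langle G(\xi),h\rangle\leqslant\Delta(\xi)+2L\|\xi\|$. Hence $\|G(\xi)\|\leqslant(1+2L/\sigma)\Delta(\xi)$. $\square$

The last lemma is a form of the classical error bound under Slater's condition (cf. [16]).

**Lemma 2.4.** *Let $\mathcal A$ be an affine set, and let $\mathcal D$ be a closed convex set containing the ball of radius $\eta>0$ about some $\tilde w\in\mathcal A$. If $\hat w$ is the projection of $w$ onto $\mathcal A\cap\mathcal D$, then*

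$$\|w-\hat w\|\leqslant\Big(1+\frac{\|\hat w-\tilde w\|}{\eta}\Big)\big(\operatorname{dist}(w,\mathcal A)+\operatorname{dist}(w,\mathcal D)\big).$$

*Proof.* Let $p=\Pi_{\mathcal A}(w)$, $p'=\Pi_{\mathcal D}(p)$ and $s=\|p-p'\|$. Then $s\leqslant\operatorname{dist}(w,\mathcal A)+\operatorname{dist}(w,\mathcal D)$. If $s>0$, the point

$$\frac{\eta p+s\tilde w}{\eta+s}=\frac{\eta}{\eta+s}\,p'+\frac{s}{\eta+s}\Big(\tilde w+\frac\eta s(p-p')\Big)$$

belongs to $\mathcal A\cap\mathcal D$, and its distance from $p$ is at most $s\|w-\tilde w\|/\eta$. If $s=0$, then $p\in\mathcal A\cap\mathcal D$. This proves the assertion with $\|w-\tilde w\|$ in place of $\|\hat w-\tilde w\|$.

Apply this version to $\hat w+\lambda(w-\hat w)$ with $0<\lambda<1$. The projection of this point is still $\hat w$, and its distances from $\mathcal A$ and $\mathcal D$ are at most $\lambda$ times those of $w$. Divide by $\lambda$ and let $\lambda\to0$. $\square$

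## 3. Dependence of the solutions on one aperture

**Theorem 3.1.** *Let $\theta',\theta\in\Theta$ differ only in the $i$th coordinate, with $\theta_i'<\theta_i$. If $(x',y')\in S_{\theta'}$ and $(x,y)\in S_\theta$, then*

$$\|x_i'\|\,\|y_i\|\leqslant\|x_i\|\,\|y_i'\|.\tag{3.1}$$

*Proof.* Monotonicity gives $\langle x',y\rangle+\langle x,y'\rangle\leqslant0$. Each block $j\neq i$ contributes a nonnegative amount to this sum, because its cone is the same in both problems. By Lemma 2.1 (i),

$$0\geqslant\langle x_i',y_i\rangle+\langle x_i,y_i'\rangle\geqslant\sin(\theta_i-\theta_i')\big(\|x_i'\|\|y_i\|-\|x_i\|\|y_i'\|\big).\qquad\square$$

We now list the configurations that can obstruct the error bound. Note that $S_\theta^\infty\subset K_\theta\times K_\theta^*$.

**Definition 3.1.** Let $S_\theta\neq\emptyset$ and $1\leqslant i\leqslant r$. At $\theta$, block $i$ has a *primal defect*

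- *of the first kind* if some solution has $x_i\neq0$ and $y_i=0$, but no solution has $x_i\in\operatorname{int}C_i$;
- *of the second kind* if some solution has $y_i\neq0$, but there is no constant $c$ with $\|x_i\|\leqslant c\|y_i\|$ on $S_\theta$;
- *of the third kind* if $y_i=0$ on $S_\theta$ and some $(p,p')\in S_\theta^\infty$ has $p_i\neq0$, but none has $p_i\in\operatorname{int}C_i$.

The three *dual defects* are defined by exchanging $x$ with $y$, $p$ with $p'$, and $C_i$ with $C_i^*$. Let $E_i$ be the set of those $\theta$ at which $S_\theta\ne\emptyset$ and block $i$ has a defect. The *exceptional set* is $E:=E_1\cup\dots\cup E_r$.

**Theorem 3.2.** *Every line parallel to the $i$th coordinate axis contains at most six points of $E_i$.*

*Proof.* Let $\theta',\theta$ be as in Theorem 3.1. We show that none of the six defects of block $i$ occurs at both points. We use the inclusions

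$$\mathbb C^{n_i}_{\theta_i'}\setminus\{0\}\subset\operatorname{int}\mathbb C^{n_i}_{\theta_i},\qquad(\mathbb C^{n_i}_{\theta_i})^*\setminus\{0\}\subset\operatorname{int}(\mathbb C^{n_i}_{\theta_i'})^*.$$

A point of $S_{\theta'}$ with $y_i=0$ also belongs to $S_\theta$. So a primal defect of the first kind at $\theta'$ yields a point of $S_\theta$ with $x_i\in\operatorname{int}C_i$. This excludes the same defect at $\theta$.

A primal defect of the third kind at $\theta'$ gives $S_{\theta'}\subset S_\theta$, and hence $S_{\theta'}^\infty\subset S_\theta^\infty$. Thus some element of $S_\theta^\infty$ has $p_i\in\operatorname{int}C_i$, which excludes the same defect at $\theta$.

If there is a primal defect of the second kind at $\theta$, fix $(x,y)\in S_\theta$ with $y_i\neq0$. By (3.1), $\|x_i'\|\leqslant(\|x_i\|/\|y_i\|)\|y_i'\|$ on $S_{\theta'}$. This excludes the same defect at $\theta'$.

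For the dual defects the roles of $\theta$ and $\theta'$ are reversed. A point of $S_\theta$ with $x_i=0$ belongs to $S_{\theta'}$, which settles the first and third kinds. For the second kind, fix $(x',y')\in S_{\theta'}$ with $x_i'\ne0$. Then (3.1) gives $\|y_i\|\leqslant(\|y_i'\|/\|x_i'\|)\|x_i\|$ on $S_\theta$. $\square$

## 4. The error bound

In this section $\theta$ is fixed, $S:=S_\theta\neq\emptyset$, and no block has a defect of the first kind. We first describe $S$. Define the following subsets of $\{1,\dots,r\}$:

$$\begin{aligned}I&=\{i;\ \text{some solution has }x_i\in\operatorname{int}C_i\},\\J&=\{i;\ \text{some solution has }y_i\in\operatorname{int}C_i^*\},\\Z&=\{i;\ x_i=y_i=0\text{ on }S\}.\end{aligned}$$

Let $T$ consist of the remaining indices. By (2.4), $y_i=0$ on $S$ for $i\in I$, and $x_i=0$ on $S$ for $i\in J$. In particular, the four sets are disjoint.

Let $i\in T$. Since there is no defect of the first kind, at each solution the blocks $x_i$ and $y_i$ are both zero or both nonzero. They are nonzero at some solution, and we normalize them there to obtain unit vectors $u_i$ and $v_i$. By (2.4) and (2.1), every solution has $x_i\in\mathbb R_+u_i$ and $y_i\in\mathbb R_+v_i$.

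Averaging finitely many solutions, we obtain $w^\circ=(x^\circ,y^\circ)\in S$ with

$$x_i^\circ\in\operatorname{int}C_i\ \ (i\in I),\qquad y_i^\circ\in\operatorname{int}C_i^*\ \ (i\in J),\qquad x_i^\circ\neq0,\ y_i^\circ\neq0\ \ (i\in T).\tag{4.1}$$

Let $\mathcal V$ be the subspace of all $(p,p')$ satisfying

$$\begin{gathered}Bp=0,\qquad p'=Mp,\qquad p_i'=0\ \ (i\in I\cup\{0\}),\\p_i=0\ \ (i\in J),\qquad p_i\in\mathbb Ru_i,\ p_i'\in\mathbb Rv_i\ \ (i\in T),\end{gathered}\tag{4.2}$$

and also $p_i=p_i'=0$ for $i\in Z$. Let $\mathcal D$ be the closed convex cone of all $(x,y)$ satisfying

$$x_i\in C_i\ \ (i\in I),\qquad y_i\in C_i^*\ \ (i\in J),\qquad\langle x_i,u_i\rangle\geqslant0,\ \langle y_i,v_i\rangle\geqslant0\ \ (i\in T).\tag{4.3}$$

By the preceding remarks and (2.4), $S\subset(w^\circ+\mathcal V)\cap\mathcal D$. Conversely, each point of this intersection is complementary and satisfies $y=F(x)$. Therefore

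$$S=(w^\circ+\mathcal V)\cap\mathcal D,\qquad S^\infty=\mathcal V\cap\mathcal D,\qquad w^\circ\in\operatorname{int}\mathcal D.\tag{4.4}$$

**Lemma 4.1.** *If no block has a defect of the first or third kind, then $\operatorname{dist}(\cdot,w^\circ+S^\infty)$ is bounded on $S$.*

*Proof.* Write the constraints (4.3) as $\Lambda_jw\in D_j$, where $\Lambda_j$ is linear and $D_j$ is one of $C_i$, $C_i^*$, $\mathbb R_+$. Let $\mathcal N$ be the set of those $j$ for which $\Lambda_j$ vanishes on $S^\infty$, and put $\Lambda=(\Lambda_j)_{j\in\mathcal N}$.

For each $j\notin\mathcal N$, some $d\in S^\infty$ has $\Lambda_jd\in\operatorname{int}D_j$. This is trivial if $D_j=\mathbb R_+$, and otherwise it holds because there is no defect of the third kind. Summing these directions gives $d^\circ\in S^\infty$ with $\Lambda d^\circ=0$ and $\Lambda_jd^\circ\in\operatorname{int}D_j$ for all $j\notin\mathcal N$.

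We claim that $\Lambda$ is bounded on $S$. Otherwise there are $w^k\in S$ such that $\|\Lambda w^k\|\to\infty$ and $\Lambda w^k/\|\Lambda w^k\|$ tends to a unit vector $\zeta\in\prod_{j\in\mathcal N}D_j$. Since $w^k-w^\circ\in\mathcal V$ and the subspace $\Lambda\mathcal V$ is closed, $\zeta=\Lambda h$ for some $h\in\mathcal V$. For large $\tau$ we have $h+\tau d^\circ\in\mathcal V\cap\mathcal D=S^\infty$. But $\Lambda(h+\tau d^\circ)=\zeta\ne0$, contrary to the definition of $\mathcal N$.

By the claim, there is a constant $c$ such that each $\hat w\in S$ admits $h\in\mathcal V$ with $\Lambda h=\Lambda(w^\circ-\hat w)$ and $\|h\|\leqslant c$. Choose $\tau>0$, independent of $\hat w$, such that $\Lambda_j(h+\tau d^\circ-w^\circ)\in D_j$ whenever $j\notin\mathcal N$ and $\|h\|\leqslant c$. Then $\hat w+h+\tau d^\circ-w^\circ\in\mathcal V\cap\mathcal D$. Hence $\operatorname{dist}(\hat w,w^\circ+S^\infty)\leqslant c+\tau\|d^\circ\|$. $\square$

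**Theorem 4.1.** *Suppose that Assumption 2.1 holds and $S_\theta\neq\emptyset$.*

(i) *If no block has a defect of the first or second kind, then (1.3) holds.*

(ii) *If $\theta\notin E$, then (1.2) holds.*

*Proof.* Suppose that the assertion fails. Then there are points $w^k=(x^k,F(x^k))$, bounded in case (i), for which $\varrho_k:=\|R_\theta(x^k)\|$ and $\delta_k:=\operatorname{dist}(w^k,S)>0$ satisfy

$$\varrho_k\to0,\qquad\varrho_k/\delta_k\to0.\tag{4.5}$$

We do not assume that $\delta_k\to0$. Let $\hat w^k=(\hat x^k,\hat y^k)$ be the projection of $w^k$ onto $S$. Let $(a^k,b^k)$ be the complementary pair of Lemma 2.2, so that $\|w^k-(a^k,b^k)\|=\sqrt2\varrho_k$.

There are points $\tilde w^k\in w^\circ+S^\infty\subset S$ and a constant $c_0$ with $\|\hat w^k-\tilde w^k\|\leqslant c_0$. In case (i) take $\tilde w^k=w^\circ$, and in case (ii) use Lemma 4.1.

*Step 1: two consequences of monotonicity.* Apply (2.3) with the solution $\tilde w^k$. Since $\tilde w^k-w^\circ\in K_\theta\times K_\theta^*$, we get

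$$\langle a^k,y^\circ\rangle+\langle x^\circ,b^k\rangle\leqslant\sqrt2\,\varrho_k(\delta_k+c_0)=o(\delta_k).\tag{4.6}$$

Next apply (2.3) with $\hat w^k$, and define $\Delta$ as in Lemma 2.3 with $\xi^\circ=Bx^\circ=B\hat x^k$. This gives

$$\langle a^k,\hat y^k\rangle+\langle\hat x^k,b^k\rangle+\Delta(Bx^k)\leqslant\sqrt2\,\varrho_k\delta_k.\tag{4.7}$$

All terms and all block contributions on the left of (4.6) and (4.7) are nonnegative. By (4.5), $\varrho_k\delta_k$ is both $o(\delta_k)$ and $o(\delta_k^2)$. Hence Lemma 2.3 yields

$$B(x^k-\hat x^k)=o(\delta_k),\qquad F(x^k)-\hat y^k=M(x^k-\hat x^k)+o(\delta_k).\tag{4.8}$$

*Step 2: the blocks in $I$, $J$ and $T$.* We have $b_0^k=0$. From (4.1) and (4.6),

$$b_i^k=o(\delta_k)\ \ (i\in I),\qquad a_i^k=o(\delta_k)\ \ (i\in J).\tag{4.9}$$

Let $i\in T$ and $s_k=\langle a_i^k,v_i\rangle\geqslant0$. By (4.6) and (4.7), respectively,

$$s_k=o(\delta_k),\qquad\|\hat y_i^k\|s_k=\langle a_i^k,\hat y_i^k\rangle=o(\delta_k^2).$$

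Since there is no primal defect of the second kind,

$$\|a_i^k\|\leqslant\|\hat x_i^k\|+\delta_k+\varrho_k\leqslant c\|\hat y_i^k\|+O(\delta_k).$$

Thus $\|a_i^k\|s_k=o(\delta_k^2)$. The absence of a dual defect of the second kind gives $\|b_i^k\|\langle b_i^k,u_i\rangle=o(\delta_k^2)$ in the same way. By (2.1),

$$\operatorname{dist}(a_i^k,\mathbb R_+u_i)+\operatorname{dist}(b_i^k,\mathbb R_+v_i)=o(\delta_k)\quad(i\in T).\tag{4.10}$$

As $(a^k,b^k)\in K_\theta\times K_\theta^*$, it follows that $\operatorname{dist}(w^k,\mathcal D)=o(\delta_k)$.

*Step 3: the blocks in $Z$.* Passing to a subsequence, we may assume that

$$d=(p,p'):=\lim_{k\to\infty}\frac{w^k-\hat w^k}{\delta_k}=\lim_{k\to\infty}\frac{(a^k,b^k)-\hat w^k}{\delta_k}$$

exists. By (4.8)–(4.10), $d$ satisfies (4.2). For $i\in Z$ we have $\hat x_i^k=\hat y_i^k=0$, so

$$p_i\in C_i,\qquad p_i'\in C_i^*,\qquad\langle p_i,p_i'\rangle=0.$$

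Together with (4.1) and (4.2), this shows that $w^\circ+td$ is complementary for small $t>0$. Moreover, $F(x^\circ+tp)=y^\circ+tp'$ because $Bp=0$ and $p'=Mp$. Hence $w^\circ+td\in S$. The definition of $Z$ now forces $p_i=p_i'=0$ for $i\in Z$. Thus $d\in\mathcal V$, and

$$\operatorname{dist}(w^k,w^\circ+\mathcal V)\leqslant\|w^k-\hat w^k-\delta_kd\|=o(\delta_k).$$

*Step 4: conclusion.* The cone $\mathcal D$ contains a ball of some radius $\eta>0$ about $w^\circ$. Since $\tilde w^k-w^\circ\in\mathcal D$, it contains the ball of the same radius about $\tilde w^k$. By (4.4) and Lemma 2.4,

$$\delta_k\leqslant(1+c_0/\eta)\big(\operatorname{dist}(w^k,w^\circ+\mathcal V)+\operatorname{dist}(w^k,\mathcal D)\big)=o(\delta_k).$$

This is a contradiction. $\square$

## 5. Size of the exceptional set

**Theorem 5.1.** *Under Assumption 2.1, the error bound (1.2) holds at every $\theta\in\Theta\setminus E$ for which (1.1) is solvable. The set $E$ has the following properties.*

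(i) *If $\Gamma=\Gamma_1\times\dots\times\Gamma_r\subset\Theta$ is finite and nonempty, then*

$$\frac{|E\cap\Gamma|}{|\Gamma|}\leqslant\sum_{i=1}^r\frac6{|\Gamma_i|}.$$

(ii) *$E$ is a Borel set of Lebesgue measure zero.*

(iii) *If $F(x)=Mx+q$, there is a nonzero real polynomial $P$ with $P(\tan\theta_1,\dots,\tan\theta_r)=0$ on $E$. If the entries of $M$ and $q$ are algebraic numbers, then $P$ can be chosen with algebraic coefficients.*

*Proof.* The first assertion is Theorem 4.1 (ii). Theorem 3.2 gives $|E_i\cap\Gamma|\leqslant6|\Gamma|/|\Gamma_i|$, which proves (i).

(ii) The sets $\{(\theta,w);\ w\in S_\theta\}$ and $\{(\theta,w,d);\ w+td\in S_\theta\ \forall\,t\geqslant0\}$ are closed in $\Theta\times\mathbb R^{2n}$ and $\Theta\times\mathbb R^{4n}$, respectively. Their intersections with locally closed sets are $\sigma$-compact, and so are the projections of these intersections to $\Theta$. Thus each clause of Definition 3.1 asserting or denying the existence of a solution or a recession direction defines a Borel set. The nonexistence of the constant $c$ is a countable conjunction of such clauses: for each $k\in\mathbb N$, some solution has $\|x_i\|>k\|y_i\|$. The dual clauses are treated alike. Hence $E_i$ is Borel, and it is null by Theorem 3.2 and Fubini's theorem.

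(iii) In the variables $t_i=\tan\theta_i$, the set $E$ is defined by a first-order formula over $\mathbb R$ whose parameters are the entries of $M$ and $q$. By quantifier elimination ([3], Chapter 2), it is described by the signs of finitely many nonzero polynomials with coefficients in the ring generated by these entries. Let $P$ be their product. If $P$ were nonzero at a point of $E$, all these signs would be locally constant there, and $E$ would contain an open box. The box would contain a grid with more than $6r$ values per coordinate, contrary to (i). $\square$

Part (iii) allows us to name apertures which work for many problems at once.

**Corollary 5.1.** *Let $F(x)=Mx+q$ be monotone, and let the coordinates of $\lambda\in\Theta$ be linearly independent over $\mathbb Q$.*

(i) *Only finitely many points of the ray $\{s\lambda;\ s>0\}$ belong to $E$.*

(ii) *If the coordinates of $\lambda$ and the entries of $M$ and $q$ are algebraic, then $\lambda\notin E$. In particular, for such $\lambda$, every solvable monotone affine problem over $K_\lambda$ with rational data satisfies (1.2).*

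*Proof.* Substitute $t_j=-\mathrm i(\zeta_j-1)/(\zeta_j+1)$ in $P$ and clear denominators. This gives a nonzero complex polynomial $\tilde P$ such that $\tilde P(\mathrm e^{2\mathrm i\theta_1},\dots,\mathrm e^{2\mathrm i\theta_r})=0$ on $E$.

For $\theta=s\lambda$, distinct monomials of $\tilde P$ give exponentials in $s$ with distinct frequencies. Their sum is a nonzero entire function, so it has finitely many zeros in the bounded interval $\{s;\ s\lambda\in\Theta\}$. This proves (i).

In case (ii), $\tilde P$ has algebraic coefficients. The Lindemann–Weierstrass theorem ([2], Chapter 1) states that the exponentials of algebraic numbers which are linearly independent over $\mathbb Q$ are algebraically independent. Hence $\tilde P(\mathrm e^{2\mathrm i\lambda_1},\dots,\mathrm e^{2\mathrm i\lambda_r})\ne0$. $\square$

For a single cone the exceptional angles can be written down. Put

$$\begin{aligned}\theta^-&=\pi/2-\angle F(0),\\\theta^+&=\inf\{\angle x;\ x\neq0,\ F(x)=0\},\\\theta^\infty&=\inf\{\angle p;\ p\neq0,\ Mp=0,\ Bp=0\}.\end{aligned}$$

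Here $\inf\emptyset=\infty$, and $\theta^-$ is omitted if $F(0)=0$.

**Theorem 5.2.** *Suppose that Assumption 2.1 holds, $K_\theta=\mathbb C^n_\theta$ and $S_\theta\neq\emptyset$. If $\theta\notin\{\theta^-,\theta^+\}$, then there is no defect of the first or second kind, and (1.3) holds. If also $\theta\neq\theta^\infty$, then $\theta\notin E$, and (1.2) holds.*

*Proof.* A primal defect of the first kind implies that $F$ has a nonzero root in $\mathbb C^n_\theta$ and none in its interior. Then $\theta=\theta^+$. A dual defect of the first kind implies that $F(0)$ is a nonzero boundary point of $(\mathbb C^n_\theta)^*$. Then $\theta=\theta^-$.

Let $\theta\notin\{\theta^-,\theta^+\}$, so that the description in Section 4 applies. A defect of the second kind requires that the block belong to $T$ and that $S_\theta$ have more than one point. Suppose that this is so. The solutions have the form $(\alpha u,\beta v)$, with $\alpha,\beta$ both positive or both zero, and at least two values of $\alpha$ occur. By (2.4), $Bu=0$. Thus $F$ is affine on $\mathbb Ru$, and $F(\alpha u)=(\beta_0+\beta_1\alpha)v$ for some $\beta_0,\beta_1$ and all $\alpha$. The solutions correspond exactly to the interval

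$$\{\alpha\geqslant0;\ \beta_0+\beta_1\alpha\geqslant0\}.$$

At its left endpoint one of $\alpha$ and $\beta_0+\beta_1\alpha$ vanishes, and hence both do. Therefore $\beta_0=0$ and $\beta_1>0$. So $\|y\|=\beta_1\|x\|$ on $S_\theta$, and there is no defect of the second kind.

If $x=0$ on $S_\theta$, then $S_\theta$ is a single point. Hence there is no dual defect of the third kind. If $y=0$ on $S_\theta$, then $X_\theta=\mathbb C^n_\theta\cap F^{-1}(0)$. By the strict monotonicity of $G$, the set $F^{-1}(0)$ is a translate of $\ker M\cap\ker B$. Thus $X_\theta^\infty=\mathbb C^n_\theta\cap\ker M\cap\ker B$, and a primal defect of the third kind forces $\theta=\theta^\infty$. Theorem 4.1 completes the proof. $\square$

## 6. Applications to algorithms

We first return to the smoothing reformulation of [19]. Let $n_0=0$, and let $A$ be block diagonal with blocks $\operatorname{diag}(\tan\theta_i,1,\dots,1)$. Then $\mathbb K:=AK_\theta=A^{-1}K_\theta^*$ is a product of second-order cones. For $z=(\mu,x,y)$, Tang and Chen use

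$$H_1(z)=\big(\mu,\ F(x)-y,\ \varphi_1(\mu,x,y)\big),$$

$$\varphi_1(\mu,x,y)=(1+\mu)(Ax+A^{-1}y)-\sqrt{(1-\mu)^2(Ax-A^{-1}y)^2+2\mu^2e}.$$

Squares and roots are taken blockwise in the Jordan algebra of the second-order cone, with identity $e$. The function $\varphi_1$ is locally Lipschitz ([19], Theorem 3.4).

Their Assumption 7.1 requires $\|z-z^*\|\leqslant\xi\|H_1(z)\|$ near a zero $z^*$ of $H_1$. Their quadratic rate also requires that $H_1'(z)^{-1}$ be bounded for $z$ near $z^*$ with $\mu>0$.

**Corollary 6.1.** *Suppose that Assumption 2.1 holds, $n_0=0$, $S_\theta\neq\emptyset$, and there is no defect of the first or second kind.*

(i) *On each bounded set, $\operatorname{dist}(z,\{0\}\times S_\theta)\leqslant\xi\|H_1(z)\|$ for some $\xi>0$. Thus Assumption 7.1 of [19] holds if and only if the solution is unique.*

(ii) *Suppose also that $F$ is continuously differentiable, $S_\theta=\{(x^*,y^*)\}$, and $(x_i^*,y_i^*)\neq(0,0)$ for all $i$. Then $H_1$ is continuously differentiable near $z^*=(0,x^*,y^*)$, and $H_1'(z^*)$ is nonsingular.*

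*Proof.* (i) Put $g=\frac12\varphi_1(0,x,y)=Ax-\Pi_{\mathbb K}(Ax-A^{-1}y)$. The pair $(x-A^{-1}g,\,y-Ag)$ is complementary. On a bounded set, $\|g\|=O(\|\varphi_1(\mu,x,y)\|+|\mu|)$. Hence $\|R_\theta(x)\|=O(\|H_1(z)\|)$ by (2.2). The estimate follows from (1.3) and the Lipschitz continuity of $F$ on bounded sets. It gives Assumption 7.1 when the solution is unique. Conversely, that assumption makes a solution isolated in the convex set $S_\theta$.

(ii) Here $Z=\emptyset$. By (4.1) and Lemma 2.1 (ii), $Ax^*+A^{-1}y^*\in\operatorname{int}\mathbb K$. The Jordan product of $Ax^*$ and $A^{-1}y^*$ vanishes, so

$$(Ax^*-A^{-1}y^*)^2=(Ax^*+A^{-1}y^*)^2\in\operatorname{int}\mathbb K.$$

The square root is smooth on $\operatorname{int}\mathbb K$, which gives the differentiability. By (i), $\|h\|\leqslant\xi\|H_1'(z^*)h\|$ for all $h$. $\square$

Consider in particular one cone and a monotone affine $F$ with $q\neq0$. At every $\theta\notin\{\theta^-,\theta^+\}$, unique solvability alone gives both local hypotheses of the quadratic convergence result in [19], Theorem 7.1.

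Error bounds also give linear rates for projection methods by a standard argument (see [20]). We record one case.

**Corollary 6.2.** *Suppose that Assumption 2.1 holds, $F$ is globally Lipschitz with constant $L>0$, $\theta\notin E$ and $X_\theta\neq\emptyset$. Let $0<s<1/L$. From any starting point, the extragradient iterates*

$$\tilde x^k=\Pi_{K_\theta}(x^k-sF(x^k)),\qquad x^{k+1}=\Pi_{K_\theta}(x^k-sF(\tilde x^k))$$

*satisfy $\operatorname{dist}(x^{k+1},X_\theta)\leqslant\gamma\operatorname{dist}(x^k,X_\theta)$ for all $k$, with some $\gamma<1$ that may depend on $x^0$.*

*Proof.* For each $\hat x\in X_\theta$, [7], Lemma 12.1.10 gives

$$\|x^{k+1}-\hat x\|^2\leqslant\|x^k-\hat x\|^2-(1-s^2L^2)\|x^k-\tilde x^k\|^2.$$

In particular, $\{x^k\}$ is bounded. Also $\|x^k-\tilde x^k\|\geqslant\min\{1,s\}\|R_\theta(x^k)\|$ by [7], Proposition 10.3.6. Take $\hat x=\Pi_{X_\theta}(x^k)$ and apply (1.3). $\square$

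## 7. Examples

**Example 7.1** (three exceptional angles). On $\mathbb R^5$, let $q=e_1-e_2$, $m=e_1-e_4$ and

$$F(x)=q+\langle q+2e_3,x\rangle(q+2e_3)+\langle m,x\rangle e_3-x_3m.$$

The linear part $M$ satisfies $\langle Mx,x\rangle=\langle q+2e_3,x\rangle^2$, so $F$ is monotone. Comparing the coefficients of $q$, $m$ and $e_3$ gives

$$F^{-1}(0)=\{(s,s+1,0,s-2,h);\ s,h\in\mathbb R\},\qquad\ker M=\{(s,s,0,s,h);\ s,h\in\mathbb R\}.$$

Since $(s+1)^2+(s-2)^2=\frac95s^2+\frac15(s-5)^2$, we find

$$\tan^2\theta^-=1,\qquad\tan^2\theta^+=9/5,\qquad\tan^2\theta^\infty=2.$$

At $\theta^-$, the pair $(0,q)$ is a solution. By (2.4), every solution has $x=t(e_1+e_2)$ with $t\geqslant0$. At such a point $F(x)=q+te_3$, which lies in the dual cone only for $t=0$. Thus $X_\theta=\{0\}$. With $\nu=\sqrt{1+t^2}$, the pair

$$a=t(\nu,1,-t,0,0),\qquad b=(\nu,-1,t,0,0)$$

is complementary. By (2.2), $\|R_\theta(t(e_1+e_2))\|=O(t^2)$ as $t\downarrow0$. Hence (1.3) fails.

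At $\theta^+$, the only root of $F$ in the cone is the boundary point $\hat x=(5,6,0,3,0)$. A solution with $y\neq0$ has $\langle\hat x,y\rangle=0$ by (2.4), and then $x\in\mathbb R_+\hat x$ by (2.1). So every solution has $x_5=0$. However, $F(\hat x+te_5)=0$, and $\hat x+te_5$ is at distance $O(t^2)$ from the cone. Hence (1.3) fails again.

At $\theta^\infty$, the point $\hat x$ is interior to the cone. Thus every solution has $y=0$, and

$$X_\theta=\{(s,s+1,0,s-2,h);\ h^2\leqslant2s-5\}.$$

Fix $\eta>0$. Let $x^h$ be $1+\eta$ times the point of $X_\theta$ with $s=(h^2+5)/2$. Then $x^h$ lies in the cone and $F(x^h)=-\eta q$, so $\|R_\theta(x^h)\|\leqslant\sqrt2\eta$. If $\operatorname{dist}(x^h,X_\theta)\leqslant c$ for all $h$, then for large $h$,

$$((1+\eta)h-c)^2\leqslant(1+\eta)(h^2+5)+2c,$$

which is impossible. As $\eta$ is arbitrary, (1.2) fails.

Both counts in Theorem 5.2 are therefore sharp. Now take $r$ uncoupled copies of this problem. Choose each $\Gamma_i$ to consist of $N$ points of $(0,\theta^-]\cup[\theta^+,\pi/2)$, including the three exceptional angles. All problems on this grid are solvable, and (1.2) fails on a fraction $1-(1-3/N)^r$ of it. So Theorem 5.1 (i) is optimal up to a factor of two as $N\to\infty$.

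**Example 7.2** (a common aperture). Consider $\mathbb C^3_\alpha\times\mathbb C^3_\alpha$, a product of the type used in the experiments of [19]. Let $F=\nabla f$, where

$$f(a,b)=\tfrac12\|a-e_2\|^2+\tfrac12(b_1-a_1)^2+\tfrac12(b_2-a_2)^2.$$

The projection of $e_2$ onto $\mathbb C^3_\alpha$ is $a^*=(\sin\alpha\cos\alpha,\sin^2\alpha,0)$. A minimizer of $f$ over the product must have $a=a^*$ and $(b_1,b_2)=(a_1^*,a_2^*)$, which forces $b_3=0$. Thus $(a^*,a^*)$ is the only solution.

The mapping $F$ does not depend on $b_3$. The residual at $(a^*,a^*+te_3)$ therefore has norm $\operatorname{dist}(a^*+te_3,\mathbb C^3_\alpha)=O(t^2)$. Hence (1.3) fails for every $\alpha$. In particular, the linear independence in Corollary 5.1 cannot simply be omitted.

**Example 7.3** (a nonmonotone affine mapping). On $\mathbb C^3_\theta$, let $F(x)=(1,-x_2-x_3,-x_3)$. Then $0\in X_\theta$. At any other solution, Lemma 2.1 (ii) gives $(x_2+x_3,x_3)=s(x_2,x_3)$ for some $s>0$, and this forces $x_3=0$. Put $\tau=\tan\theta$ and $\omega=(1,t)/\sqrt{1+t^2}$. For $t>0$, the pair

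$$x=\frac1{1+t}\Big(\frac1{\tau^2},\frac\omega\tau\Big),\qquad y=\Big(1,-\frac\omega\tau\Big)$$

is complementary, and $\|F(x)-y\|=t\,x_3$. Inequality (2.2) does not use monotonicity, so $\|R_\theta(x)\|\leqslant t\operatorname{dist}(x,X_\theta)$. Letting $t\downarrow0$ shows that (1.3) fails for every $\theta$.

**Example 7.4** (semidefinite cones). Circular cones arise from the second-order cone by scaling along its axis. The analogous scaling of symmetric $3\times3$ matrices is $A_s(U)=U+s(\operatorname{tr}U)I_3$ with $s>-1/3$. It gives an increasing family of cones $A_s^{-1}\mathbb S^3_+$ with duals $A_s\mathbb S^3_+$, where $\mathbb S^3_+$ is the positive semidefinite cone. Let $P_j=e_je_j^\top$ and

$$F(U)=(\operatorname{tr}U)P_3-U_{33}I_3+(U_{22}-U_{33})(P_2-P_3).$$

This linear mapping is monotone, since $\langle F(U),U\rangle=(U_{22}-U_{33})^2$. Put

$$U^t=A_s^{-1}\big((e_1+te_2)(e_1+te_2)^\top\big),\qquad Y^t=(\operatorname{tr}U^t)A_s(P_3).$$

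The pair $(U^t,Y^t)$ is complementary, and $F(U^t)=Y^t+t^2(P_2-P_3)$. Thus $U^0$ is a solution, and the natural residual at $U^t$ is $O(t^2)$.

Let $U$ be any solution and $W=A_s(U)\in\mathbb S^3_+$. By monotonicity, $\langle U,Y^0\rangle=0$, so $W_{33}=0$. The equality $\langle F(U),U\rangle=0$ then gives $W_{22}=0$, and hence $U_{12}=W_{12}=0$. But $U^t_{12}=t$. So the error bound on bounded sets fails for every $s$.

## 8. Conclusions

For a fixed monotone affine mapping, or a composite mapping satisfying Assumption 2.1, a solvable CCCP has the error bound of a polyhedral problem outside a null set of aperture vectors. For a single cone, this set consists of at most three explicit angles. Examples 7.2–7.4 show the roles of separately chosen apertures, of monotonicity, and of the geometry of the circular cone.

The results do not assert solvability, and the proof gives no estimate of the constants in (1.2). The best constant in Theorem 5.1 (i) lies between three and six; we have not determined it.

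## References

[1] *M. Anitescu, A. Tasora*: An iterative approach for cone complementarity problems for nonsmooth dynamics. Comput. Optim. Appl. *47* (2010), 207–235.

[2] *A. Baker*: Transcendental Number Theory. Cambridge University Press, Cambridge, 1975.

[3] *S. Basu, R. Pollack, M.-F. Roy*: Algorithms in Real Algebraic Geometry. 2nd ed. Springer, Berlin, 2006.

[4] *J. Bolte, A. Hochart, E. Pauwels*: Qualification conditions in semialgebraic programming. SIAM J. Optim. *28* (2018), 1867–1891.

[5] *C. Ding, D. Sun, L. Zhang*: Characterization of the robust isolated calmness for a class of conic programming problems. SIAM J. Optim. *27* (2017), 67–90.

[6] *L. Ding, H. Lu, J. Yang*: On the local linear convergence of operator splitting methods for conic programming. arXiv:2608.16054 (2026).

[7] *F. Facchinei, J.-S. Pang*: Finite-Dimensional Variational Inequalities and Complementarity Problems. Springer, New York, 2003.

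[8] *N. T. V. Hang, B. S. Mordukhovich, M. E. Sarabi*: Augmented Lagrangian method for second-order cone programs under second-order sufficiency. J. Glob. Optim. *82* (2022), 51–81.

[9] *X. Jiang*: Local linear convergence of the primal-dual hybrid gradient algorithm for semidefinite programming. arXiv:2607.08035 (2026).

[10] *H. Li, Y. Huang, H. Liu, D. Ge, Y. Ye*: GPU-accelerated conic quadratic programming with local linear convergence under strict complementarity. arXiv:2608.09159 (2026).

[11] *B. F. Lourenço*: Amenable cones: error bounds without constraint qualifications. Math. Program. *186* (2021), 1–48.

[12] *Z.-Q. Luo, P. Tseng*: Error bound and convergence analysis of matrix splitting algorithms for the affine variational inequality problem. SIAM J. Optim. *2* (1992), 43–54.

[13] *Z.-Q. Luo, P. Tseng*: On the linear convergence of descent methods for convex essentially smooth minimization. SIAM J. Control Optim. *30* (1992), 408–425.

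[14] *K. Mulmuley, U. V. Vazirani, V. V. Vazirani*: Matching is as easy as matrix inversion. Combinatorica *7* (1987), 105–113.

[15] *G. Pataki, L. Tunçel*: On the generic properties of convex optimization problems in conic form. Math. Program. *89* (2001), 449–457.

[16] *S. M. Robinson*: An application of error bounds for convex programming in a linear space. SIAM J. Control *13* (1975), 271–273.

[17] *S. M. Robinson*: Some continuity properties of polyhedral multifunctions. Math. Program. Study *14* (1981), 206–214.

[18] *J. F. Sturm*: Error bounds for linear matrix inequalities. SIAM J. Optim. *10* (2000), 1228–1248.

[19] *J. Tang, Y. Chen*: Smoothing functions and algorithm for nonsymmetric circular cone complementarity problems. Appl. Math., Praha *67* (2022), 209–231.

[20] *P. Tseng*: On linear convergence of iterative methods for the variational inequality problem. J. Comput. Appl. Math. *60* (1995), 237–252.

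[21] *J. J. Ye, J. Zhou*: Verifiable sufficient conditions for the error bound property of second-order cone complementarity problems. Math. Program. *171* (2018), 361–395.

[22] *J. Zhou, J.-S. Chen*: Properties of circular cone and spectral factorization associated with circular cone. J. Nonlinear Convex Anal. *14* (2013), 807–816.
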